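# Optimal Testing of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determinantal point process (DPP) on $n$ items is a distribution over $N=2^n$ subsets. Gatmiry, Aliakbarpour and Jegelka showed that deciding whether an unknown distribution is a DPP, or $\epsilon$-far from every DPP, takes between $\Omega(\sqrt N/\epsilon^2)$ and $O(\log^2(N)\log(N/\epsilon)\sqrt N/\epsilon^2)$ samples. We close this gap: at error probability $\delta$, the sample complexity is $\Theta\big((\sqrt{N\log(1/\delta)}+\log(1/\delta))/\epsilon^2\big)$. For fixed $\delta$, as $n\to\infty$ and $\epsilon\to0$, we also determine the leading constant, which equals that of uniformity testing. Finally, we give a sample-optimal tester that runs in time polynomial in $N$ whenever $\epsilon\ge N^{-O(1/\log\log N)}$. Under the randomized Exponential Time Hypothesis, this range cannot be enlarged.

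## 1 Introduction

Determinantal point processes describe random sets whose elements repel one another. They are a standard model for diverse selections in machine learning, partly because sampling and marginalization reduce to linear algebra [16]. A DPP on $[n]$ is specified by an $n\times n$ kernel $K$, and its random set contains a given set $S$ with probability $\det K_S$.

Before using such a model, one would like to check it against data. Gatmiry, Aliakbarpour and Jegelka [11] formulated this as a property testing problem. With $N=2^n$, they proved that $\Omega(\sqrt N/\epsilon^2)$ samples are necessary and that
$$O\big(\log^2(N)\,(\log N+\log(1/\epsilon))\,\sqrt N/\epsilon^2\big)$$
suffice. Their tester examines $N^{\Omega(\log^2N)}$ candidate kernels. To our knowledge, these are the best bounds in the literature. The lower bound is the cost of testing a single DPP, the uniform distribution. This leaves a basic question: *does not knowing the kernel make testing any harder?*

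For samples, we show that it does not, even in the leading constant. For running time, the answer depends on $\epsilon$, and we locate the transition. Our main tool is a pointwise inequality: if two DPPs are close in total variation, then a slightly noisy copy of one dominates the other at every atom, up to a factor $N^{o(1)}$.

The contributions are as follows.

- We determine the sample complexity in all three parameters $N,\epsilon,\delta$. For constant $\delta$ it is $\Theta(\sqrt N/\epsilon^2)$. The upper bound also covers Hermitian kernels, the nonsymmetric kernels of [10], and every subclass of these.
- We find the exact asymptotic constant for fixed $\delta$ and $\epsilon\to0$.
- For real symmetric kernels, we give a sample-optimal tester that runs in time $\mathrm{poly}(N)$ when $\log(1/\epsilon)=O(n/\log n)$. Its time is nearly linear in the sample size when $\log(1/\epsilon)$ is below a small multiple of $n/\log n$. A conditional lower bound shows that $n/\log n$ is the right threshold for polynomial time.

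## 2 Related work

**Distribution testing.** Uniformity testing on $N$ points takes $\Theta(\sqrt N/\epsilon^2)$ samples [17, 20]. Diakonikolas, Gouleakis, Peebles and Price [9] found the dependence on $\delta$. Sharp constants were obtained by Gupta and Price [13] and by Kipnis [15]. These results concern a single known null distribution.

Acharya, Daskalakis and Kamath [1] test a class by first learning in $\chi^2$-distance and then applying a $\chi^2$-type statistic. Like [11], we follow this plan. Our weights are related to the $2/3$-power weights of Valiant and Valiant [20].

**Learning DPPs.** Urschel, Brunel, Moitra and Rigollet [19] recover a kernel from moments, using cycles to find the signs of its entries. Their guarantee depends on the smallest nonzero entry and on the cycle sparsity. Our fast implementation builds on their approach and needs no bound on either quantity. Baraud [5, 6] estimates arbitrary symmetric DPPs in Hellinger distance. Section 5 explains why Hellinger accuracy alone does not give an optimal tester.

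**Zero-free polynomials and hardness.** Our pointwise inequality adapts Barvinok's method of truncating the logarithm of a zero-free polynomial [7], with Newton's identities used as in Patel and Regts [18]. Maximum likelihood estimation for DPPs is NP-hard [12]. Our hardness proof is closer to that of Carlson, Chandrasekaran, Chang and Kolla [8], who reduce Partition to finding a positive semidefinite signing of a matrix.

## 3 Notation and definitions

We identify subsets of $[n]$ with points of $\Omega=\{\pm1\}^n$, where $x_i=1$ means that $i$ is present. Let $N=2^n$ and let $U$ be uniform on $\Omega$. We write $d_{TV}(p,q)=\frac12\|p-q\|_1$, which is called the $\ell_1$-distance in [11]. For a positive function $w$, let
$$\|f\|_w^2=\sum_x f(x)^2/w(x).$$
Matrix norms are operator norms, logarithms are natural, and $\Phi$ is the standard normal distribution function. The symbol $n_0$ denotes a sufficiently large absolute constant.

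**Determinantal point processes.** Put $D_x=\mathrm{diag}(x)$ and $x^S=\prod_{i\in S}x_i$. For $A\in\mathbb C^{n\times n}$, define
$$p_A(x)=\frac1N\det(I+D_xA)=\frac1N\sum_{S\subseteq[n]}x^S\det A_S. \tag{1}$$
With $K=(I+A)/2$, summing (1) gives
$$\sum_xp_A(x)\,x^S=\det A_S,\qquad \sum_{x\supseteq S}p_A(x)=\det K_S. \tag{2}$$
Thus $p_A$, when nonnegative, is the DPP with kernel $K$.

**Definition 1.** The class $\mathcal D$ of *contractive DPPs* consists of the probability distributions $p_A$ with $\|A\|\le1$. The subclass with $A$ real symmetric is $\mathcal D_{\mathbb R}$. Writing $p_A\in\mathcal D$ always implies $\|A\|\le 1$.

The class studied in [11] is $\mathcal D_{\mathbb R}$. The class $\mathcal D$ contains all DPPs with Hermitian kernels. It also contains the nonsymmetric DPPs of [10], for which $K=L(I+L)^{-1}$ and $L+L^{T}\succeq0$. Indeed, $A=(L-I)(L+I)^{-1}$ is then a contraction.

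For $p_A\in\mathcal D$ and $0<\gamma\le1$, equation (2) shows that $p_{(1-\gamma)A}$ is obtained by flipping each coordinate of a sample from $p_A$ independently with probability $\gamma/2$. This distribution is strictly positive by (1).

**Distribution testing.** A distribution $q$ is *$\epsilon$-far* from a class $\Upsilon$ if $d_{TV}(q,p)\ge\epsilon$ for every $p\in\Upsilon$. An *$(\epsilon,\delta)$-tester* receives independent samples from $q$. It must accept every $q\in\Upsilon$ and reject every $\epsilon$-far $q$, each with probability at least $1-\delta$. Let $m^*(\Upsilon,\epsilon,\delta)$ be the smallest sample size of such a tester. Throughout, $u=\log(1/\delta)$.

## 4 Main results

**Upper bound.** The first theorem removes all logarithmic factors from [11, Theorem 1].

**Theorem 1 (Upper bound).** *For all $n\ge1$, $\epsilon\in(0,1]$, $\delta\in(0,1/3]$ and $\Upsilon\subseteq\mathcal D$,*
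$$m^*(\Upsilon,\epsilon,\delta)=O\!\left(\frac{\sqrt{N\log(1/\delta)}+\log(1/\delta)}{\epsilon^2}\right),$$
*with an absolute implied constant.*

**Lower bound.** The next theorem matches this bound. For constant $\delta$, small $\epsilon$ and real symmetric kernels, it is due to [11].

**Theorem 2 (Lower bound).** *If $U\in\Upsilon\subseteq\mathcal D$, $n\ge n_0$ and $\epsilon,\delta\in(0,1/3]$, then*
$$m^*(\Upsilon,\epsilon,\delta)=\Omega\!\left(\frac{\sqrt{N\log(1/\delta)}+\log(1/\delta)}{\epsilon^2}\right).$$

For small $\epsilon$, the two bounds can be made to agree asymptotically.

**Theorem 3 (Leading constant).** *Fix $\delta\in(0,1/2)$. Let $n\to\infty$ and $\epsilon\to0$, at any relative rate. For all classes with $U\in\Upsilon\subseteq\mathcal D$,*
$$m^*(\Upsilon,\epsilon,\delta)=(1+o(1))\,\frac{\Phi^{-1}(1-\delta)}{\sqrt2}\cdot\frac{\sqrt N}{\epsilon^2}.$$

The choice $\Upsilon=\{U\}$ is allowed. Hence, in this regime, testing all DPPs costs $1+o(1)$ times as many samples as testing uniformity.

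**Running time.** The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $M$ variables in time $O(2^{cM})$.

**Theorem 4 (Computational threshold).** *Consider testing $\mathcal D_{\mathbb R}$ with $\delta=1/3$ and $n$ large.*

*(a) For every constant $\beta>0$, there is a tester for $\epsilon\ge2^{-\beta n/\log n}$ that uses $O(\sqrt N/\epsilon^2)$ samples and time $N^{O_\beta(1)}$. If $\beta$ is below an absolute constant, the time is $n^{O(1)}\sqrt N/\epsilon^2$.*

*(b) Assume randomized ETH. For every $C\ge1$ there is a $\beta$ such that no tester for $\epsilon=2^{-\lceil\beta n/\log n\rceil}$ runs in time $N^C$.*

Sections 5 and 6 prove Theorems 1 and 2. Theorem 3 is proved in Appendix C, and Theorem 4 in Appendices D and E.

## 5 An Optimal Algorithm for Testing DPPs

We first assume that $n\ge n_0$ and $u\le n^4$. Section 5.2 treats the other cases.

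The tester of [11] runs an identity test for every candidate DPP and pays for a union bound. We run the test for only one candidate. The difficulty is that a Hellinger estimate from $m$ samples may misplace mass $\mathrm{poly}(n)/m$. For constant $\epsilon$ and $m\asymp\sqrt N$, this much mass on one atom creates more collisions than the test is trying to detect. The following lemma controls where the misplaced mass can lie. Set
$$d=\lceil\sqrt n\rceil,\qquad \rho=1-\frac{\log n}{d},\qquad \Lambda=4(2n)^d=N^{o(1)}.$$

**Lemma 1 (Pointwise domination).** *Let $n\ge4$ and $p_A,q\in\mathcal D$. If $d_{TV}(p_A,q)\le1/\Lambda$, then $q(x)\le\Lambda\,p_{\rho A}(x)$ for every $x\in\Omega$.*

The proof is in Appendix B. The algorithm uses a coarse estimate to construct a dominating distribution $w$, and then learns accurately in the norm $\|\cdot\|_w$. Each step uses fresh samples.

> **Algorithm 1**
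>
> 1. Construct a finite cover $\mathcal M\subseteq\Upsilon$ of the members of $\Upsilon$ near the empirical distribution. Reject if $\mathcal M$ is empty.
> 2. Select $p_A\in\mathcal M$ close to $q$ in total variation. Set $w=(p_{\rho A}+U)/2$.
> 3. Select $p\in\mathcal M$ close to $q$ in $\|\cdot\|_w$.
> 4. Assign each $x\in\Omega$ independently and uniformly to one of $k=\lceil30u\rceil$ blocks. Draw $\mathrm{Poisson}(m)$ samples, where $m=C\sqrt{Nk}/\epsilon^2$ and $C$ is a large constant.
> 5. Reject if more than half of the blocks $B$ satisfy $Z_B\ge m\epsilon^2/(40k)$, with $Z_B$ defined in (3). Otherwise accept.

**Choosing one candidate.** Appendix A specifies Steps 1–3 and proves the following guarantee.

**Theorem 5.** *Steps 1–3 use $\Lambda n^{O(1)}/\epsilon^2$ samples. For every $q$, the following statements hold with probability at least $1-e^{-n^5}$.*

*(i) If a candidate $p$ is returned, then $p\in\Upsilon$ and $\|q-p\|_\infty\le2\epsilon/n^{10}$.*

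*(ii) If $q\in\Upsilon$, then a candidate is returned and $\|q-p\|_w\le\epsilon/n$.*

**Testing the candidate.** Let $X_x$ count the occurrences of $x$ in Step 4. These counts are independent Poisson variables with means $\lambda_x=mq(x)$. Define
$$v=\frac23p+\frac13U+\frac1nw,\qquad Z_B=\sum_{x\in B}\frac{(X_x-mp(x))^2-X_x}{m\,v(x)}. \tag{3}$$
Put $\Delta=q-p$ and $\chi_B=\sum_{B}\Delta^2/v$. Theorem 5(ii) and Cauchy–Schwarz give, respectively,
$$\chi_\Omega\le\frac{\epsilon^2}{n}\ \text{ if }q\in\Upsilon,\qquad \chi_\Omega\ge\frac{4\epsilon^2}{1+1/n}\ \text{ if $q$ is $\epsilon$-far}. \tag{4}$$

Let $Q_x=(X_x-\lambda_x)^2-X_x$. Then
$$Z_B=m\chi_B+\sum_{x\in B}\frac{Q_x}{mv(x)}+\sum_{x\in B}\frac{2\Delta(x)(X_x-\lambda_x)}{v(x)}. \tag{5}$$
The variable $Q_x$ has mean zero and variance $2\lambda_x^2$, and is uncorrelated with $X_x$. Hence $\mathbf EZ_B=m\chi_B$, and the two sums in (5) are uncorrelated, with variances $2\sum_Bq^2/v^2$ and $4m\sum_Bq\Delta^2/v^2$.

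Since $p\le\frac32v$ and $v\ge1/(3N)$,
$$\Big(\sum_B\frac{q^2}{v^2}\Big)^{1/2}\le\Big(\sum_B\frac{p^2}{v^2}\Big)^{1/2}+\sqrt{3N\chi_B},\qquad \max_B\frac qv\le\frac32+\sqrt{3N\chi_B}. \tag{6}$$
It follows that
$$\operatorname{Var}Z_B\le9|B|+12N\chi_B+6m\chi_B+7m\sqrt N\chi_B^{3/2}. \tag{7}$$

### 5.1 Correctness of the algorithm

Condition on an outcome of Steps 1–3 that satisfies Theorem 5 and returns a candidate. Put $\theta=\epsilon^2/(40k)$. Since $\sum v\le2$, at least $0.9k$ blocks satisfy $\sum_Bv\le20/k$. Each of these has $|B|\le60N/k$.

Suppose $q\in\Upsilon$. By (4), at least $0.9k$ blocks satisfy $\chi_B\le10\epsilon^2/(nk)\le\theta/2$.

Suppose instead that $q$ is $\epsilon$-far. For each block, $\sum_B|\Delta|$ is a sum of independent variables in $[0,2\epsilon/n^{10}]$, and has mean at least $2\epsilon/k$. By the multiplicative Chernoff bound, all blocks satisfy $\sum_B|\Delta|\ge\epsilon/k$, except with probability $ke^{-n^{10}/(8k)}\le e^{-n^5}$. Cauchy–Schwarz then gives $\chi_B\ge2\theta$ whenever $\sum_Bv\le20/k$.

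In either case, at least $0.8k$ blocks have size at most $60N/k$ and have $\mathbf EZ_B$ on the correct side of $m\theta$, at distance at least $\frac m2\max(\chi_B,\theta)$. By (7) and Chebyshev's inequality, such a block votes incorrectly with probability
$$O\!\left(\frac{N}{km^2\theta^2}+\frac N{m^2\theta}+\frac1{m\theta}+\frac{\sqrt N}{m\sqrt\theta}\right)=O(1/C).$$
Here we used $m\theta=C\sqrt{N/k}/40$ and $k\le N$. Choose $C$ so that this probability is at most $0.1$.

Given the partition, the votes are independent, and at least $0.72k$ are correct in expectation. By Hoeffding's inequality, the majority fails with probability at most $e^{-2(0.22)^2k}\le\delta/4$.

To bound the sample size, abort if the Poisson count exceeds $2m$. This has probability at most $e^{-m/3}\le e^{-n^5}$. The total error is at most $\delta/4+3e^{-n^5}\le\delta$, and the number of samples is $O(\sqrt{Nu}/\epsilon^2)$.

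### 5.2 Extension to all parameters

We use the following covering lemma, proved in Appendix A. It also supplies the cover in Step 1. Its bound depends only on the ratio of the two scales, which is why no $\log(1/\epsilon)$ factor appears.

**Lemma 2 (Local covers).** *Let $\Upsilon\subseteq\mathcal D$, $g\in\mathbb R^\Omega$ and $0<\tau\le r$. The set $\{p\in\Upsilon:\|p-g\|_\infty\le r\}$ has a subset $\mathcal M$ of size $\exp(O(n^2\log(Nr/\tau)))$ that approximates each of its members within $\tau$ in $\|\cdot\|_\infty$.*

We also use [9, Theorem 2]: every single distribution on $N$ points has an $(\epsilon,\delta)$-tester with $O((\sqrt{Nu}+u)/\epsilon^2)$ samples.

Suppose $n\ge n_0$ and $u>n^4$. Let $m=\Theta((\sqrt{Nu}+u)/\epsilon^2)$ be large enough for that tester with parameters $(\epsilon/2,\delta^4)$. From $O(u/\epsilon^2)$ samples, compute an empirical distribution $g$ that satisfies $\|g-q\|_\infty\le\epsilon$ with probability at least $1-\delta/3$. Apply Lemma 2 with $r=\epsilon$ and $\tau=1/(N\sqrt m)$. Then
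$$|\mathcal M|\le\exp(O(n^2(n+\log u)))\le e^u.$$

Write $\bar p=(p+U)/2$. Simulate $m$ fresh samples from $\bar q$, and use them to test identity to $\bar p$ for every $p\in\mathcal M$. Accept if any test accepts. An $\epsilon$-far $q$ is accepted with probability at most $e^u\delta^4\le\delta$.

If $q\in\Upsilon$ and $g$ is accurate, some $p\in\mathcal M$ has $\|\bar q-\bar p\|_{\bar p}^2\le N^2\tau^2=1/m$. The likelihood ratio of $\bar q^{\otimes m}$ to $\bar p^{\otimes m}$ then has second moment at most $(1+1/m)^m\le e$. By Cauchy–Schwarz, the test for $\bar p$ rejects with probability at most $\sqrt e\,\delta^2\le2\delta/3$.

Finally, if $n<n_0$, then $O((N+u)/\epsilon^2)=O(u/\epsilon^2)$ samples estimate $q$ within $\epsilon/3$ in total variation, which suffices to test. This proves Theorem 1. ∎

## 6 Lower bound

We use random perturbations of the uniform distribution, as in [17, 9, 11]. Let $b=2\epsilon(1+1/n)$, and choose independent uniform signs $\sigma_x$. Set $\bar h_\sigma(x)=(1+b\sigma_x)/N$, and let $h_\sigma$ be its normalization. The next lemma shows that $h_\sigma$ is almost as far from all of $\mathcal D$ as it is from $U$. All $o(1)$ terms in this section are uniform in $\epsilon$ and $\delta$.

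**Lemma 3.** *With probability $1-o(1)$, we have $|\sum\bar h_\sigma-1|\le bN^{-1/4}$, and $h_\sigma$ is $\epsilon$-far from $\mathcal D$.*

*Proof.* The first claim follows from Hoeffding's inequality and implies $\|h_\sigma-\bar h_\sigma\|_1\le bN^{-1/4}$. Any $p$ with $d_{TV}(p,h_\sigma)<\epsilon$ then satisfies $\|p-U\|_\infty\le3b$.

Cover this part of $\mathcal D$ using Lemma 2 with $\tau=b/N^2$. The cover has $e^{O(n^3)}$ members and does not depend on $\sigma$. For a member $p'$, let $c_x$ be $(Np'(x)-1)/b$ clipped to $[-1,1]$. Then
$$\|\bar h_\sigma-p'\|_1\ge\frac bN\sum_x|\sigma_x-c_x|=b\Big(1-\frac1N\sum_x\sigma_xc_x\Big).$$
This is at least $b(1-N^{-1/4})$, except with probability $e^{-\sqrt N/2}$. After a union bound, every covered $p$ satisfies $\|h_\sigma-p\|_1\ge b(1-3N^{-1/4})\ge2\epsilon$. ∎

**Proof of Theorem 2.** Suppose a tester uses $m_0$ samples, and put $m=(1+1/n)m_0+n^4$. Under $P_0$, draw independent Poisson counts $X_x$ with means $m/N$. Under $P_1$, first draw $\sigma$ and then use the means $m\bar h_\sigma(x)$.

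Order the resulting points at random. Let $R$ be the event that there are at least $m_0$ points and the tester rejects the first $m_0$. Lemma 3 and Chebyshev's inequality for the total count give
$$P_0(R)\le\delta,\qquad P_1(R)\ge1-\delta-o(1). \tag{8}$$

The likelihood ratio is $L=\prod_xL_x$, where $L_x=\mathbf E_s[e^{-mbs/N}(1+bs)^{X_x}]$ and $s$ is a uniform sign. With independent signs $s_1,\dots,s_j$, the Poisson generating function gives
$$\mathbf E_0L_x^j=\mathbf E_s\exp\Big(\frac mN\Big[\prod_{i\le j}(1+bs_i)-1-b\sum_{i\le j}s_i\Big]\Big). \tag{9}$$
In particular, $\mathbf E_0L^2=(\cosh t)^N$, where $t=mb^2/N$.

By (8) and Cauchy–Schwarz, $0.4\le P_1(R)^2\le\delta(\cosh t)^N$. Therefore
$$N\min(t^2/2,\,t)\ge N\log\cosh t\ge u-\log2.5\ge u/7.$$
Thus $m=\Omega((\sqrt{Nu}+u)/\epsilon^2)$. The same holds for $m_0$, since $n^4=o(\sqrt N)$. ∎

## 7 Discussion

Not knowing the kernel costs only $N^{o(1)}/\epsilon^2$ samples in the learning stage, which is negligible beside the identity test. Its computational cost can be much larger. For example, at $\epsilon=2^{-n/\sqrt{\log n}}$, a total of $N^{1/2+o(1)}$ samples suffices, yet randomized ETH rules out time polynomial in $N$.

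We have not optimized $n_0$, and our proofs need it to be large. Three questions remain open here: the leading constant for fixed $\epsilon$, fast testing for complex kernels, and the sample complexity for nonsymmetric DPPs outside $\mathcal D$.

## A Analysis of the Learning Stage

**Proof of Lemma 2.** Warren's theorem [21], in the form given in [2], states that $s\ge k$ real polynomials of degree at most $n$ in $k$ variables realize at most $(8ens/k)^k$ sign patterns in $\{-,0,+\}^s$. Apply it to
$$\operatorname{Re}p_A(x)-g(x)-j\tau,\qquad x\in\Omega,\quad j\in\mathbb Z,\quad |j|\le\lceil r/\tau\rceil.$$
These are between $3N$ and $5Nr/\tau$ polynomials in the $2n^2$ real coordinates of $A$. Two members of the given set with the same pattern differ by at most $\tau$ at every $x$. Keep one member for each pattern that occurs. ∎

The next lemma is minimum distance estimation [22] for a general norm.

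**Lemma 4 (Selection).** *Let $\|\cdot\|$ be a norm on $\mathbb R^\Omega$, and let $0<\eta\le1\le V$. Suppose $\mathbf E_qf^2\le V$ for every $f$ in the dual unit ball. Given a finite nonempty set $\mathcal M$ and $O(V\eta^{-2}\log(2|\mathcal M|/\delta'))$ samples, one can select $\hat p\in\mathcal M$ such that, with probability at least $1-\delta'$,*
$$\|\hat p-q\|\le3\min_{p\in\mathcal M}\|p-q\|+2\eta.$$

*Proof.* For each pair $p,p'\in\mathcal M$, choose a dual unit vector $f$ with $\langle f,p-p'\rangle=\|p-p'\|$. Median-of-means estimation and a union bound give numbers $\mu_f$ with $|\mu_f-\mathbf E_qf|\le\eta$ for all these $f$.

Choose $\hat p$ to minimize $J(p)=\max_f|\langle f,p\rangle-\mu_f|$. If $p^*$ is a closest member to $q$, then
$$\|\hat p-p^*\|\le J(\hat p)+J(p^*)\le2J(p^*)\le2\|p^*-q\|+2\eta.$$
The triangle inequality finishes the proof. ∎

**Proof of Theorem 5.** Allow each step a failure probability of $e^{-n^5}/3$.

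*Step 1.* Put $r=\epsilon/n^{10}$. By Hoeffding's inequality and a union bound, the empirical distribution $g$ of $O(n^5/r^2)$ samples satisfies $\|g-q\|_\infty\le r$. Construct $\mathcal M$ by Lemma 2 with $\tau=\epsilon/N^2$. It has $e^{O(n^3)}$ members, all within $2r$ of $q$ in $\|\cdot\|_\infty$. This proves (i). For (ii), assume $q\in\Upsilon$, so that some $p^*\in\mathcal M$ has $\|p^*-q\|_\infty\le\epsilon/N^2$.

*Step 2.* Apply Lemma 4 to $\|\cdot\|_1$, with $V=1$ and $\eta=1/(2\Lambda)$. It returns $p_A$ with
$$\|p_A-q\|_1\le3/N+1/\Lambda\le2/\Lambda.$$
Lemma 1 now gives $q\le2\Lambda w$.

*Step 3.* The dual unit ball of $\|\cdot\|_w$ is $\{f:\sum wf^2\le1\}$. Hence Lemma 4 applies with $V=2\Lambda$. Since $w\ge1/(2N)$, we have $\|p^*-q\|_w\le\sqrt2\,\epsilon/N$. Taking $\eta=\epsilon/(4n)$ gives $\|p-q\|_w\le\epsilon/n$.

Steps 1 and 3 use $\Lambda n^{O(1)}/\epsilon^2$ samples. Step 2, as just described, uses $\Lambda^2n^{O(1)}$. To reduce this to $\Lambda n^{O(1)}$, perform its selection by maximum likelihood, as follows.

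Replace each $p\in\mathcal M$ by $\tilde p=(1-1/N)p+U/N$. Since $p^*\ge q-N^{-2}$, we have $\tilde p^*\ge(1-1/N)q$. Draw $s=\lceil n^6\Lambda'\rceil$ samples, with $\Lambda'$ specified below and $s\le N/2$. The likelihood ratio of $\tilde p^*$ to $q$ is then at least $1/2$. By Markov's inequality applied to its square root, the ratio for any $\tilde p$ reaches $1/2$ with probability at most $\sqrt2\exp(-sH^2(\tilde p,q))$, where $H^2(\tilde p,q)=1-\sum\sqrt{\tilde pq}$. Thus the maximizer satisfies $H^2\le1/\Lambda'$ with the required probability, and the corresponding $p_A$ satisfies $d_{TV}(p_A,q)\le2/\sqrt{\Lambda'}$.

Take $\Lambda'=256(2n)^{2d'}$ with $d'=\lceil d/2\rceil$, so that $\Lambda'=O(n\Lambda)$. Then $d_{TV}(p_A,q)\le1/(8(2n)^{d'})$. Inequality (11) in Appendix B, truncated at degree $d'$, gives
$$q\le\exp\!\Big(1+\frac{4\sqrt n}{\log n}\Big)\Big(1-\frac{\log n}{2d}\Big)^{-n}p_{\rho A}=n^{(1/2+o(1))\sqrt n}\,p_{\rho A}\le\Lambda p_{\rho A}$$
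for $n\ge n_0$. This is the conclusion of Step 2 needed in Step 3, and the total sample size is $\Lambda n^{O(1)}/\epsilon^2$. ∎

## B Pointwise Domination

**Proof of Lemma 1.** Write $q=p_{A'}$, $\eta=d_{TV}(p_A,q)$ and $\gamma=1-\rho\in(0,1)$. Fix $x\in\Omega$. Let $e_j$ and $s_j$ be the elementary symmetric polynomials and the power sums of the eigenvalues of $D_xA$. Define $e'_j,s'_j$ from $D_xA'$ in the same way.

All these eigenvalues lie in the closed unit disc, so $|e_j|\le n^j$ and $|s_j|,|s'_j|\le n$. Moreover, $e_j=\sum_{|S|=j}x^S\det A_S$. Equation (2) therefore gives $|e_j-e_j'|\le2\eta\binom nj$.

Newton's identities read
$$s_j=\sum_{i=1}^{j-1}(-1)^{i-1}e_is_{j-i}+(-1)^{j-1}je_j.$$
Subtracting the identities for $A$ and $A'$ yields
$$|s_j-s'_j|\le\sum_{i=1}^{j-1}n^i|s_{j-i}-s'_{j-i}|+2\eta jn^j.$$
By induction,
$$|s_j-s_j'|\le2\eta(2^j-1)n^j. \tag{10}$$

Since $\|\rho D_xA\|<1$ and $p_{\rho A}(x)>0$,
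$$\log(Np_{\rho A}(x))=\operatorname{Re}\sum_{j\ge1}\frac{(-1)^{j-1}\rho^js_j}{j},$$
and likewise for $A'$. For any $1\le d'\le n$, use (10) when $j\le d'$ and the bound $|s_j-s_j'|\le2n$ otherwise. This gives
$$\left|\log\frac{p_{\rho A'}(x)}{p_{\rho A}(x)}\right|\le4\eta(2n)^{d'}+\frac{2ne^{-\gamma d'}}{\gamma d'}.$$

The noise that turns $q$ into $p_{\rho A'}$ flips no coordinate with probability $(1-\gamma/2)^n$. Thus $p_{\rho A'}(x)\ge(1-\gamma/2)^nq(x)$, and
$$q(x)\le\exp\!\Big(4\eta(2n)^{d'}+\frac{2ne^{-\gamma d'}}{\gamma d'}\Big)(1-\gamma/2)^{-n}\,p_{\rho A}(x). \tag{11}$$

Now take $d'=d$ and use $\eta\le1/\Lambda$. Since $\gamma d=\log n$, the exponential factor is at most $e^{1+2/\log n}\le12$. Also $(1-\gamma/2)^{-n}\le e^{\gamma n}\le n^d$. Finally, $12n^d\le\Lambda$. ∎

## C The Leading Constant

**Proof of Theorem 3, upper bound.** Fix $a>\Phi^{-1}(1-\delta)/\sqrt2$ and put $m=a\sqrt N/\epsilon^2$. Run Steps 1–3, draw $\mathrm{Poisson}(m)$ samples, and reject when $Z_\Omega\ge2m\epsilon^2$. Abort if the count exceeds $m+m^{2/3}$. The total sample size is $(1+o(1))m$. Learning and aborting contribute $o(1)$ to the error.

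The weighted AM–GM inequality gives $v\ge p^{2/3}N^{-1/3}$. By Hölder's inequality,
$$\sum p^2/v^2\le N^{2/3}\sum p^{2/3}\le N. \tag{12}$$

Consider any sequence of inputs and successful learning outcomes. By passing to subsequences, it suffices to treat the case $\chi_\Omega/\epsilon^2\to\kappa\in[0,\infty]$. By (4), $\kappa=0$ for inputs in $\Upsilon$, and $\kappa\ge4$ for far inputs.

If $\kappa=\infty$, then (7) gives $\operatorname{Var}Z_\Omega=o((m\chi_\Omega)^2)$, so the error tends to zero.

Otherwise $\chi_\Omega\to0$ and $m\chi_\Omega=O(\sqrt N)$. Equations (6) and (12) give
$$\sum q^2/v^2\le(1+o(1))N,\qquad \max q/v=o(\sqrt N).$$
The last sum in (5) has variance at most $4m\chi_\Omega\max(q/v)=o(N)$. The first has variance at most $(2+o(1))N$.

The Poisson moments satisfy $\mathbf EQ_x^4=O(\lambda_x^2+\lambda_x^4)$. Since $(N/m)^2=O(N\epsilon^4)=o(N)$,
$$\sum_x\frac{\mathbf EQ_x^4}{(mv(x))^4}=O\!\left(\frac{N^2}{m^2}+\max\frac{q^2}{v^2}\right)\sum\frac{q^2}{v^2}=o(N^2).$$
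By Lyapunov's theorem, along a further subsequence, $(Z_\Omega-m\chi_\Omega)/\sqrt{2N}$ converges to a centered normal law of variance at most one, possibly degenerate. On this scale, the distance from the mean to the threshold tends to $|\kappa-2|a/\sqrt2\ge\sqrt2a$. The limiting error is therefore at most $\Phi(-\sqrt2a)<\delta$.

**Lower bound.** Suppose that, along a subsequence, $m_0=\lfloor a\sqrt N/\epsilon^2\rfloor$ samples suffice, where $0<a<\Phi^{-1}(1-\delta)/\sqrt2$. Use the construction in Section 6, for which $Nt^2/2\to8a^2$.

For $j\le4$, expanding (9) gives
$$\mathbf E_0L_x^j=1+\frac{t^2}2\sum_{i=2}^j\binom jib^{2i-4}+O(t^3).$$
Under $P_0$, the variables $W_x=L_x-1$ are independent and centered, with
$$\mathbf E_0W_x^2=t^2/2+O(t^3),\qquad \mathbf E_0W_x^4=t^2b^4/2+O(t^3)=o(1/N).$$
Hence $\sum W_x$ converges in law to $\mathcal N(0,8a^2)$. In probability, $\sum W_x^2\to8a^2$ and $\max|W_x|\to0$. Taylor expansion of $\log(1+W_x)$ shows that $\log L$ converges in law to $\mathcal N(-4a^2,8a^2)$. Consequently,
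$$P_0(R)+P_1(R^c)\ge\mathbf E_0\min(1,L)\longrightarrow2\Phi(-\sqrt2a)>2\delta.$$
This contradicts (8). ∎

## D A Fast Implementation

This section proves Theorem 4(a). We recover the signs of short cycles from moments, and show that few sign choices remain. Two lemmas are needed.

**Lemma 5.** *For $p_A,p_{A'}\in\mathcal D$, we have $d_{TV}(p_A,p_{A'})\le2n\|A-A'\|^{1/2}$.*

*Proof.* Let $\gamma=\|A-A'\|^{1/2}$. We may assume $0<\gamma<1$. Multiplying either matrix by $1-\gamma$ moves its distribution by at most $n\gamma/2$. By (1), the ratio of the two resulting distributions at any point is $\det(I+F)$ for a matrix with $\|F\|\le\|A-A'\|/\gamma=\gamma$. This ratio is positive, so it is at least $(1-\gamma)^n\ge1-n\gamma$. Their distance is therefore at most $n\gamma$. ∎

In a real symmetric matrix, the *sign* and *weight* $\omega(C)$ of a cycle $C$ are the sign and absolute value of the product of its entries.

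**Lemma 6.** *Let $M,M'$ be real symmetric matrices of order at most $\ell$, with entries in $[-1,1]$, equal diagonals, and $|M_{ij}|=|M'_{ij}|$. If a cycle of weight at least $\omega_0>0$ has different signs in $M$ and $M'$, then some principal minor differs by at least $\omega_0(\ell!)^{-\ell}$.*

*Proof.* Call a cycle *bad* if its two signs differ. Put $\theta=1/\ell!$ and choose a bad cycle $C$ maximizing $\omega(C)\theta^{|C|}$. Then $\omega(C)\ge\omega_0\theta^\ell$. Let $S$ be its vertex set. Every bad cycle inside $S$ has weight at most $\omega(C)$, and every shorter one has weight at most $\theta\omega(C)$.

Let $C'\ne C$ be a bad cycle through all of $S$. It contains a chord of $C$. This chord splits $C$ into two shorter cycles, one of which, $C_1$, is bad. The multigraph $C+C'-C_1$ has even degrees and an odd number of edges whose signs disagree. It therefore contains a bad cycle $C_2$. Since all edge weights are at most one,
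$$\omega(C)\omega(C')\le\omega(C_1)\omega(C_2)\le\theta\omega(C)^2.$$
So every bad cycle in $S$ other than $C$ has weight at most $\theta\omega(C)$.

In the permutation expansion of $\det M_S-\det M'_S$, the two orientations of $C$ contribute $\pm4\omega(C)$. Every other permutation contributes at most $2\theta\omega(C)$ in absolute value. The difference thus has absolute value at least $2\omega(C)$. ∎

**Proof of Theorem 4(a).** For a small absolute constant $c>0$, set
$$r=\Big\lfloor\frac c\beta\log n\Big\rfloor,\qquad \ell=2r+1,\qquad \eta=\frac{\epsilon^2}{7n^2\Lambda},$$
$$\alpha=\frac{\eta^2}{100n^3},\qquad \mu=\frac{\alpha^\ell}{(\ell!)^{\ell}},\qquad \xi=\frac{\mu}{8\ell\cdot\ell!}.$$
Then $\log(1/\xi)\le O(c)n+o(n)$. Choose $c$ so that $\xi^{-4}\le N^{1/4}$ for large $n$.

We analyze the learner when $q=p_A\in\mathcal D_{\mathbb R}$. On any input, it rejects if a search fails or no candidate survives. Otherwise it returns a member of $\mathcal D_{\mathbb R}$, which is all that soundness requires.

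*Magnitudes.* Use (2) to estimate all minors $\det A_S$ with $|S|\le\ell$ within $\xi^2/20$. With failure probability $o(1)$, this takes $N^{1/4+o(1)}$ samples and time. Since $A_{ij}^2=A_{ii}A_{jj}-\det A_{\{i,j\}}$, we obtain rational estimates $a_{ii}\in[-1,1]$ of $A_{ii}$ and $a_{ij}\in[0,1]$ of $|A_{ij}|$, each within $\xi$.

Let $M$ have these diagonal entries and magnitudes, with the off-diagonal signs of $A$. Its minors of order at most $\ell$ lie within $\ell\cdot\ell!\,\xi+\xi^2/20\le\mu/4$ of the estimates. Let $G$ be the graph of pairs with $a_{ij}\ge\alpha$.

*Short cycles.* Given a cycle of $G$ of length at most $\ell$, try all signings of the entries on its vertex set. Stop when all principal minors on that set are within $\mu/4$ of the estimates. Such a signing exists. By Lemma 6, it gives the cycle the same sign as $M$ does. This search takes time $2^{O(\ell^2)}n^{O(1)}=N^{o(1)}$.

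*Remaining signs.* Build a subgraph $H$ greedily, as in [3]: keep an edge of $G$ unless it closes a cycle of length at most $\ell$ with edges already kept. The signs on $H$, together with the signs of short cycles, determine all signs on $G$.

We bound the size of $H$ by ball growing [4]. Let $V_j$ be the ball of radius $j$ about a vertex. Some $j<r$ satisfies $|V_{j+1}|\le n^{1/r}|V_j|$. The ball $V_{j+1}$ induces a tree, so at most $(n^{1/r}-1)|V_j|$ edges leave $V_j$. Remove $V_j$ and repeat. This expresses $H$ as a forest together with at most $(n^{1/r}-1)n$ further edges.

Conjugation by a diagonal sign matrix preserves $p_A$ and all cycle signs. We may therefore assume that $M$ is positive on the forest. Enumerate the signs of the further edges, infer the other signs on $G$, and set off-diagonal entries outside $G$ to zero. For large $n$, this produces at most
$$N^{n^{1/r}-1}\le N^{e^{2\beta/c}-1}$$
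matrices. One of them is entrywise within $2\alpha$ of $A$.

Divide each matrix by $1+2n\alpha$ and discard those that are not contractions. Some survivor is within $4n\alpha$ of $A$ in operator norm. By Lemma 5, the resulting list $\mathcal M\subseteq\mathcal D_{\mathbb R}$ contains $p^*$ with $\|p^*-q\|_1\le\eta$.

*Selection.* Apply Lemma 4 to $\|\cdot\|_1$, with the functions $f=\operatorname{sign}(p'-p'')$ for $p',p''\in\mathcal M$. Each candidate can be evaluated in time $n^{O(1)}$. It can also be sampled in this time, one coordinate after another, because its marginals are given by (1) for principal submatrices.

Estimate every $\langle f,p\rangle$ within $\eta$ by simulation. This adds $2\eta$ to the bound in Lemma 4. In time $|\mathcal M|^3N^{o(1)}$, and with $N^{o(1)}$ samples from $q$, we obtain $p=p_{\hat A}$ such that $\|p-q\|_1\le7\eta$ with probability $1-o(1)$.

Set $w=p_{\rho\hat A}$. Lemma 1 gives both $p\le\Lambda w$ and $q\le\Lambda w$. Hence
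$$\|q-p\|_w^2\le\Lambda\|q-p\|_1\le\epsilon^2/n^2.$$
In particular, (4) holds.

*Testing.* Take $m=C\sqrt N/\epsilon^2$ and compare $Z_\Omega$ with $2m\epsilon^2$, aborting if the Poisson count exceeds $2m$. By (4) and (7), a large constant $C$ puts $Z_\Omega$ on the correct side, with margin $m\epsilon^2$, with probability at least $0.9$. To compute the statistic, write
$$Z_\Omega=\sum_{x:X_x>0}\frac{X_x(X_x-1-2mp(x))}{mv(x)}+m\,\mathbf E_{x\sim p}\frac{p(x)}{v(x)}.$$
The sum has $O(m)$ terms. Since $p/v\le3/2$, a total of $n^3/\epsilon^4=N^{o(1)}$ simulated draws estimates the expectation within $\epsilon^2/n$, with probability $1-o(1)$.

Polynomially many bits in $n$ suffice throughout. The total time is
$$n^{O(1)}m+N^{1/4+o(1)}+N^{3(e^{2\beta/c}-1)+o(1)},$$
which gives both claims. ∎

## E Hardness for Smaller Distances

**Proof of Theorem 4(b).** Assume that testers running in time $N^C$ exist for every $\beta$. We encode a formula in the signs of a kernel whose order is an arbitrarily small fraction of the formula's size. Satisfying signs will make the kernel positive semidefinite, while the samples will reveal almost nothing about the signs.

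*A system of sign equations.* Encode truth values by $\pm1$. A clause with literals $l_1,l_2,l_3$ holds exactly when
$$l_1+l_2+l_3+s_1+s_2-\sigma_0=0$$
has a solution in fresh signs $s_1,s_2$, with $\sigma_0=1$. The condition $\sigma_0=1$ can be dropped by global sign symmetry. Replace each unknown by one copy per occurrence, and chain the copies by equalities.

This gives at most $M$ homogeneous equations in at most $M$ signs, where $M$ is linear in the formula's size. Each equation has at most six terms, with coefficients $\pm1$. Each unknown occurs in at most three equations. By the sparsification lemma [14], randomized ETH rules out deciding such systems in time $O(2^{c_1M})$, for some $c_1>0$.

Split the equations evenly into $g=\lceil\log^2M\rceil$ groups. Color the unknowns greedily with $O(M/g)$ colors, so that unknowns sharing a group have different colors. In group $a$, replace each unknown $\sigma_e$ by a private copy $\sigma_{e,a}$, and add the equation $\sigma_e-\sigma_{e,a}=0$.

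Multiply this new equation by $10^{\mathrm{color}(e)}$. Multiply the group's original equations by distinct higher powers of ten, and add all the equations in the group. Each unscaled left side is an integer of absolute value at most six, so the sum vanishes only if all of them do. After renaming, we have an equivalent system
$$\sum_{e:\,a\in T_e}c_e\sigma_e=0\qquad(a\in[g]). \tag{13}$$
It has at most $4M$ unknowns, integer coefficients $|c_e|\le2^{O(M/g)}$, and sets $T_e\subseteq[g]$ with $1\le|T_e|\le3$.

*The graph.* Fix a large constant $k$. Create $g$ hub vertices. For each $T\subseteq[g]$ with $1\le|T|\le3$, create a path $P_T$ with $\lceil M_T/k\rceil+2\lceil\sqrt M\rceil$ vertices, where $M_T=|\{e:T_e=T\}|$. Let $t_T$ be its first vertex. Create one further path $P_0$ with $\lceil4M/k\rceil+2\lceil\sqrt M\rceil$ vertices. For large $M$, the total number of vertices satisfies $4M/k\le n\le9M/k$.

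Define a symmetric integer matrix $F\succeq0$ by
$$y^TFy=\sum_T\Big(y_{t_T}-\sum_{a\in T}y_a\Big)^2+\sum_{ij\text{ a path edge}}(y_i-y_j)^2.$$
In the graph of $F$, the hubs form a clique and $t_T$ is adjacent to the hubs in $T$. Triangles therefore generate its cycle space.

A vector in $\ker F$ has arbitrary hub values $y_a$, equals $\sum_{a\in T}y_a$ on $P_T$, and has an arbitrary constant value $y_0$ on $P_0$. Summing differences along the paths and applying Cauchy–Schwarz gives, for all $y$,
$$\operatorname{dist}(y,\ker F)^2\le n^2\,y^TFy. \tag{14}$$

Put $\ell=\lfloor\log M/(4\log(k+2))\rfloor$. For each unknown $e$ in turn, add an edge $i_ej_e$, called a *link*, with $i_e\in P_{T_e}$ and $j_e\in P_0$. Choose endpoints that

- lie beyond the first $\ell+1$ vertices of their paths,
- have fewer than $k$ links so far, and
- are at distance more than $\ell$ in the current graph.

This is possible. Each path has at least $\sqrt M$ vertices meeting the first two conditions. The ball of radius $\ell$ around any such vertex avoids the hubs and all $t_T$, so it has at most $(k+2)^{\ell+1}<\sqrt M$ vertices. In the final graph, no cycle of length at most $\ell$ contains a link.

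*The kernels.* Let $E_\sigma$ be symmetric, with entry $c_e\sigma_e$ on link $e$ and zeros elsewhere. For $y\in\ker F$,
$$y^TE_\sigma y=2y_0\sum_ay_a\sum_{e:\,a\in T_e}c_e\sigma_e. \tag{15}$$
Choose an integer $R=2^{O(M/g)}$ that is at least $10n^2$, $\|F\|$ and every $\|E_\sigma\|$. Set
$$H_\sigma=F+R^{-5}E_\sigma+R^{-6}I.$$

Suppose $\sigma$ solves (13). For a unit vector $y$ at distance $s$ from $\ker F$, equations (14) and (15) give
$$y^TH_\sigma y\ge s^2/R-3R^{-4}s+R^{-6}\ge R^{-6}-\tfrac94R^{-7}>0.$$

Suppose $\sigma$ violates equation $a$. Take $y\in\ker F$ with $y_a=1$ and all other hub values zero. Choose $y_0=\pm1$ so that (15) is at most $-2$. Since $\|y\|^2\le n$,
$$\lambda_{\min}(H_\sigma)\le-2R^{-5}/n+R^{-6}\le-R^{-6}. \tag{16}$$

Put $\theta=2^{-\lceil2(C+4)n/\ell\rceil}$ and $K_\sigma=\theta H_\sigma$. We have $\log(1/\theta)=\Theta(n/\log n)$, whereas $\log R=o(n/\log n)$. Thus $\|K_\sigma\|\le\sqrt\theta$ for large $M$. Choose the constant $\beta$ so that the tester's distance parameter satisfies $\epsilon\le\theta^{10}$.

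Let $f_\sigma=p_{2K_\sigma-I}$, a signed measure of total mass one. Use the subscript $+$ for the choice $\sigma\equiv1$. Principal minors of $K_\sigma$ of order at most $\ell$ do not depend on $\sigma$, because links enter them only through transpositions. Larger minors have absolute value at most $\theta^{\ell/2}$. Inclusion–exclusion in (2) therefore gives
$$\|f_\sigma-f_+\|_1\le2\cdot3^n\theta^{\ell/2}\le\nu,\qquad\text{where }\nu=N^{-C-2}. \tag{17}$$

*The reduction.* Compute $f_+$. If its negative part has mass greater than $\nu$, answer "unsatisfiable". Otherwise let $q$ be its normalized positive part, so that $\|q-f_+\|_1\le2\nu$. Run the tester on $q$, and answer "satisfiable" exactly when it accepts.

If $\sigma$ solves (13), then $0\preceq K_\sigma\preceq I$, so $f_\sigma\in\mathcal D_{\mathbb R}$. By (17), the preliminary check passes and $\|q-f_\sigma\|_1\le3\nu$. The tester reads at most $N^C$ samples, so it accepts with probability at least $2/3-o(1)$.

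Now suppose (13) has no solution and the preliminary check passes. We claim that $q$ is $\theta^{10}$-far from $\mathcal D_{\mathbb R}$. Otherwise, by (2), some real symmetric kernel $0\preceq K'\preceq I$ has every principal minor within $\theta^{10}+2\nu\le2\theta^{10}$ of the corresponding minor of $K_+$.

Let $K''$ have the diagonal and magnitudes of $K_+$, with the off-diagonal signs of $K'$. The minors of orders one and two show that $K''$ and $K'$ differ entrywise by at most $3\theta^5$. Hence the minors of order three of $K''$ and $K_+$ differ by $O(\theta^5)$.

A sign disagreement on a triangle in the graph of $F$ would change its minor by at least $4\theta^3$. So all these triangles have the same signs in $K''$ and $K_+$, and hence so do all cycles in that graph. After conjugation by a diagonal sign matrix, $K''$ therefore equals $K_\sigma$ for some $\sigma$. It follows that
$$\lambda_{\min}(K_\sigma)\ge-3n\theta^5>-\theta R^{-6},$$
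contradicting (16). This proves the claim, so the tester rejects with probability at least $2/3$.

The reduction decides the system with bounded error in time $N^{O(C)}=2^{O(CM/k)}$. For sufficiently large $k$, this is less than $2^{c_1M}$, contradicting randomized ETH. ∎
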